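# Estimating Corpus Size as if the Best Query Weights Were Known

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of counting the $N$ documents that a search interface returns for a known pool of $n$ queries. The estimator of Broder et al. (CIKM 2006) divides each document equally among its queries. Other divisions can have far smaller variance, but the best one depends on the whole corpus.

We show that a short random walk competes with the best division on every corpus. Let $L$ be the average number of pool terms in a document. For every $t>0$ we obtain an unbiased estimator that makes at most $1+2tNL/n$ searches and document fetches in expectation, and whose variance exceeds that of the best division by at most $3nN/t$. No assumption is made on connectivity, mixing time, or the length of result lists.

Let $\sigma^2$ be the relative variance of the best division. We derive an algorithm whose only parameter is its budget. It has relative error at most $\epsilon$, with probability at least $2/3$, once the budget reaches $O((\sigma^2+L)/\epsilon^2)$. For $v\ge1$, small $\epsilon$, and sufficiently large pools, we prove a matching lower bound of $\Omega((v+\ell)/\epsilon^2)$ over corpora with $\sigma^2\le v$ and $L\le\ell$.

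**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Corpus Size, Random Walk, Variance Reduction, Query Complexity

## 1. INTRODUCTION

An outsider who wants to measure a search engine can submit queries and download the results. Broder et al. [8] showed that these two operations give an unbiased estimate of the number of documents reachable from a fixed pool of queries. Each document spreads one unit of weight equally over the pool terms it contains. The total weight on a random query, multiplied by the size of the pool, then has the correct mean.

The number of samples needed is governed by the variance, and a few frequent terms can make the variance very large. The remedy in [8] is to delete heavy queries from the pool. This changes the set being counted, and the heavy queries are identified from random documents, which are hard to obtain. In this paper we reduce the variance while keeping the pool, the target, and the interface unchanged.

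### 1.1 Why the weights matter

Any division of each document's unit among its queries gives an unbiased estimator. We call such a division a *weighting*. We write $\sigma^2$ for the least relative variance (variance divided by squared mean) of any weighting.

Suppose each of $n-1$ documents contains a term of its own and one common term. Equal weights put half of the total on the common term, and the relative variance is about $n/4$. Yet $\sigma^2=0$, since the total can be spread evenly over all $n$ terms.

Favoring rare terms repairs this example, but fails on others. Take $h\ge2$ terms $a_i$, $h^2$ terms $b_j$, and one document $\{a_i,b_j\}$ for every pair. For each $b_j$, add $h^2$ documents consisting of $b_j$ and a term that occurs nowhere else. Both the pool and the corpus have size $\Theta(h^4)$.

Giving $\{a_i,b_j\}$ to $b_j$, and every other document to its own term, shows that $\sigma^2\le1$. However, $a_i$ is rarer than $b_j$. Equal weights and the frequency-based rules of [12, 18] therefore put at least $h^2/2$ on each $a_i$, and have relative variance $\Omega(h)=\Omega(n^{1/4})$.

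### 1.2 Our methods and results

#### 1.2.1 Competing with the best weighting

We never compute a good weighting. We start at a random query, move to a random result, move to a random query that returns this result, and so on. The walk runs on a simulated clock and leaves each query at a rate equal to its number of results. The uniform distribution on the pool is then stationary, so a suitably weighted count of the visited documents is unbiased from the start.

The best weighting appears only in the analysis. It describes a way to carry excess weight away from the heavy queries, and the existence of such a flow bounds the autocorrelation of the walk. For the estimator $X_t$ obtained at time $t$, Theorem 4 gives

$$E[X_t]=N,\qquad \mathrm{var}[X_t]\le\sigma^2N^2+\frac{3nN}{t},\qquad E[\text{cost}]\le1+\frac{2tNL}{n}.$$

Thus, for a suitable $t$, relative variance at most $\sigma^2+\delta$ costs at most $1+6L/\delta$ accesses in expectation. In both examples above we get constant relative variance at constant cost.

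#### 1.2.2 Employing the estimator

The right value of $t$ need not be known. It is enough to run many walks until the budget is spent (Theorem 5). A budget of $O((\sigma^2+L)/\epsilon^2)$ then gives relative error $\epsilon$ with probability $2/3$.

The same run also competes with weightings that discard an $\epsilon/24$ fraction of the weight. It therefore gains the benefit of truncation without identifying a tail (Section 3.3). The improvement carries over to both methods of [8] for estimating the size of the entire corpus, under their respective assumptions.

#### 1.2.3 Lower bounds

For large pools, both terms in the budget are necessary in the worst case, even for adaptive and biased algorithms that fetch documents for free (Theorem 11). We also give a lower bound for the subcorpora of each individual corpus (Lemma 12).

### 1.3 Organization

Earlier work is reviewed in Section 2. We construct and analyze the estimator in Section 3 and apply it in Section 4. The lower bounds are in Section 5, and closing remarks are in Section 6.

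## 2. RELATED WORK

The estimator of Broder et al. [8] is known in survey sampling as the multiplicity estimator of Birnbaum and Sirken [6]. Deville and Lavallée [10] study general weightings and their optimization. Patone and Zhang [18] propose weights that decrease with the length of the result list. Our benchmark is the best member of this family, chosen with full knowledge of the corpus.

Bar-Yossef and Gurevich [3] observed that the terms in a document only predict which queries return it, for instance because result lists are cut off. They correct the resulting bias by testing random terms of the document, while keeping the equal division. Such geometric trials go back to Karp, Luby, and Madras [14], and we borrow them in order to cover this more general interface. Zhang, Zhang, and Das [19] give further unbiased techniques with reduced query cost. We know of no guarantee in this line of work relative to the best weighting.

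Counting edges in a graph is the case in which every document has two terms. Eden, Ron, and Seshadhri [12] assign each edge to its endpoint of lower degree. Given a bound $\alpha$ on the arboricity, this leads to $O(\epsilon^{-2}n\alpha/N)$ queries, as shown by Eden and Seshadhri [13]. Our budget is never larger in order and can be polynomially smaller (Section 4.3).

With uniform random documents, worst-case sublinear bounds become possible. See Motwani, Panigrahy, and Xu [17] and Beretta and Tětek [5] for the underlying sum estimation problem. Recently, Chakrabarty, LaPorte, and Seshadhri [9] obtained $O(\epsilon^{-2}\sqrt n+\sqrt n\log n)$ accesses for arbitrary hypergraphs in that stronger model. Their analysis already shows that evaluating *equal* weights on a sample costs an additive $O(L/\epsilon^2)$. We show that the same additive cost pays for the *best* weights, and we use no random documents.

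Random walks on queries and documents were used for sampling by Bar-Yossef and Gurevich [2]. Walks have also been used to measure networks [1, 4], with guarantees in terms of the spectral gap or mixing time. Our bounds involve neither. Two of our tools are classical: the spectral analysis of time averages of reversible chains, as in Kipnis and Varadhan [15], and Thomson's principle [11], of which Lemma 3 is a form. The contribution is the comparison with weightings that these tools yield for our walk.

Bringmann et al. [7] prove a lower bound for estimating the size of a union from sampling and membership queries. In our lower bound the algorithm is stronger, since it sees whole result lists and all the terms of each result.

## 3. BASIC METHODS

In this section we define the walk, bound its variance, and turn it into an algorithm with a fixed budget.

**Notation.** Let $A$ be a known pool of $n$ queries. A *search* for $a\in A$ returns a fixed finite set $D_a$ of document names. Put $D_A=\bigcup_aD_a$ and $N=|D_A|$. For $d\in D_A$, let $A_d=\{a:d\in D_a\}$ and $k_d=|A_d|$.

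A *fetch* of a previously returned document $d$ reveals its set $C_d\subseteq A$ of pool terms. We assume $A_d\subseteq C_d$. The interface is *exact* if $A_d=C_d$ for all $d$, as in [8]; proper inclusion allows truncated result lists. An *access* is a search or a fetch. Write

$$\ell_d=|C_d|,\qquad m=\sum_{d\in D_A}\ell_d,\qquad L=m/N.$$

We estimate $F=\sum_{d\in D_A}f(d)$, where $f(d)\in[0,1]$ can be computed once $d$ is fetched. The main case is $f\equiv1$, where $F=N$.

A *weighting of $f$* is a family of numbers $x_{d,a}\ge0$, for $a\in A_d$, with $\sum_{a\in A_d}x_{d,a}=f(d)$. Its *loads* and its *energy* are

$$x_a=\sum_{d\in D_a}x_{d,a},\qquad \mathcal E(x)=\sum_{d}\sum_{a\in A_d}x_{d,a}^2\le F.$$

Its estimator is $W_x=nx_a$ for a uniform $a\in A$, so $E[W_x]=F$ and $E[W_x^2]=n\sum_ax_a^2$. For $F>0$, define

$$\sigma_f^2=\min_x\mathrm{var}[W_x]/F^2,$$

and write $\sigma^2$ when $f\equiv1$. Finally, let $w_a=\sum_{d\in D_a}f(d)/k_d$ be the loads of the equal weighting. Inner products on $\mathbb R^A$ are unnormalized.

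### 3.1 Basic estimator

Choose $a\in A$ uniformly and search for it. Then repeat the following.

1. Advance the clock by an exponential time of rate $|D_a|$. If $D_a$ is empty, stay at $a$ forever.
2. Choose $d\in D_a$ uniformly and fetch it.
3. Draw queries from $C_d$ uniformly with replacement, searching for each, until some query $b$ returns $d$. Let $J$ be the number of draws.
4. Collect the reward $\xi=f(d)J/\ell_d$ and replace $a$ by $b$.

Items 2–4 form a *step through $d$* and take no clock time. Our estimator is

$$X_t=\frac nt\cdot\big(\text{total reward collected during }(0,t]\big). \tag{1}$$

Given $d$, the query $b$ is uniform in $A_d$ and independent of $J$, which is geometric with success probability $k_d/\ell_d$. Hence

$$E[\xi\mid d]=\frac{f(d)}{k_d},\qquad E[\xi^2\mid d]\le\frac{2f(d)^2}{k_d^2}. \tag{2}$$

For $g\in\mathbb R^A$, let $\bar g_d$ be the average of $g$ over $A_d$. The current query is a finite continuous-time Markov chain with generator $-\Lambda$, where

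$$(\Lambda g)_a=\sum_{d\in D_a}(g_a-\bar g_d),\qquad \langle g,\Lambda g\rangle=\sum_d\sum_{a\in A_d}(g_a-\bar g_d)^2. \tag{3}$$

The off-diagonal entries are $\Lambda_{ab}=-\sum_{d\in D_a\cap D_b}1/k_d$. Thus $\Lambda$ is symmetric and, by (3), positive semidefinite.

**LEMMA 1.** *The walk is stationary and $E[X_t]=F$. The expected number of accesses by time $t$, apart from the initial search, is at most $2tm/n$.*

PROOF. A symmetric generator preserves the uniform distribution. Steps through $d$ therefore occur at expected rate $k_d/n$. By (2), reward accrues at expected rate $\sum_df(d)/n=F/n$. A step through $d$ costs $1+\ell_d/k_d$ accesses in expectation, so accesses occur at expected rate $\sum_d(k_d+\ell_d)/n\le2m/n$. □

We next bound the second moment in terms of $\Lambda$. Put $H=\sum_df(d)^2/k_d$.

**LEMMA 2.**
$$E[X_t^2]\le n\Big\langle w,\big(I+\tfrac t3\Lambda\big)^{-1}w\Big\rangle+\frac{2nH}{t}.$$

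PROOF. Expand the square of the total reward. By (2), the squares of the individual rewards contribute at most

$$t\sum_d\frac{k_d}{n}\cdot\frac{2f(d)^2}{k_d^2}=\frac{2tH}{n}.$$

For the cross terms, note that steps ending at $b$ earn reward at expected rate

$$\sum_{d\in D_b}\frac{k_d}{n}\cdot\frac1{k_d}\cdot\frac{f(d)}{k_d}=\frac{w_b}{n}.$$

Given $b$, the future is independent of that reward. A walk standing at $a$ earns reward at expected rate $w_a$, so the expected rate $u$ time units after the step is $(e^{-u\Lambda}w)_b$. The cross terms therefore contribute

$$\frac2n\int_0^t(t-u)\,\langle w,e^{-u\Lambda}w\rangle\,du.$$

Multiplying by $n^2/t^2$ and integrating in an orthonormal eigenbasis of $\Lambda$, we get

$$E[X_t^2]\le n\langle w,\varphi(t\Lambda)w\rangle+\frac{2nH}{t},\qquad \varphi(z)=\frac{2(z-1+e^{-z})}{z^2},\quad\varphi(0)=1.$$

It remains to check that $\varphi(z)\le3/(3+z)$ for $z>0$. This is equivalent to

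$$\psi(z)=z^2-4z+6-(6+2z)e^{-z}\ge0,$$

which holds because $\psi(0)=\psi'(0)=0$ and $\psi''(z)=2-2(1+z)e^{-z}\ge0$. □

So far only the equal weighting has appeared. The next lemma brings in all the others.

**LEMMA 3.** *For every $c>0$ and every weighting $x$ of $f$,*
$$\langle w,(I+c\Lambda)^{-1}w\rangle\le\sum_ax_a^2+\frac{\mathcal E(x)-H}{c}.$$

PROOF. Let $y_{d,a}=f(d)/k_d-x_{d,a}$. Then

$$\sum_{a\in A_d}y_{d,a}=0,\qquad\sum_{d\in D_a}y_{d,a}=w_a-x_a,\qquad\sum_{d,a}y_{d,a}^2=\mathcal E(x)-H. \tag{4}$$

Let $g=(I+c\Lambda)^{-1}w$ and $Q=\langle w,g\rangle=\langle g,g\rangle+c\langle g,\Lambda g\rangle$. By (3), (4), and the Cauchy–Schwarz inequality,

$$\begin{aligned}
Q&=\sum_ax_ag_a+\sum_d\sum_{a\in A_d}y_{d,a}(g_a-\bar g_d)\\
&\le\Big(\sum_ax_a^2+\frac{\mathcal E(x)-H}{c}\Big)^{1/2}\big(\langle g,g\rangle+c\langle g,\Lambda g\rangle\big)^{1/2}.
\end{aligned}$$

The last factor is $\sqrt Q$, and the claim follows. □

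**THEOREM 4.** *For every corpus and every $t>0$, the estimator $X_t$ is unbiased for $F$ and uses at most $1+2tm/n$ accesses in expectation. For every weighting $x$ of $f$,*
$$\mathrm{var}[X_t]\le\mathrm{var}[W_x]+\frac{3n\,\mathcal E(x)}{t}.$$
*In particular, for $f\equiv1$ we have $\mathrm{var}[X_t]\le\sigma^2N^2+3nN/t$.*

PROOF. The mean and the cost are given by Lemma 1. Lemmas 2 and 3, with $c=t/3$, give

$$E[X_t^2]\le n\sum_ax_a^2+\frac{3n(\mathcal E(x)-H)}t+\frac{2nH}t\le E[W_x^2]+\frac{3n\,\mathcal E(x)}t.$$

Subtract $F^2$ from both sides. □

### 3.2 Sampling

A good time horizon is $t\approx n/m$, but $m$ is unknown. We let the budget choose the horizon.

**Algorithm WALK$(s)$.** Start $s$ independent walks. If all their initial result lists are empty, output 0. Otherwise run them on a common clock, allowing $s$ further accesses in total and charging for repeated accesses too. Let $\tau$ be the time of the first step that cannot be completed. Take the largest $t<\tau$ of the form $2^j$, $j\in\mathbb Z$, and output the average of the $s$ values of $X_t$.

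The algorithm makes at most $2s$ accesses. Its horizon depends on the data, so Chebyshev's inequality does not apply directly. We use instead the maximal and dominated ergodic inequalities [16, Chapter 1]. If $Z_1,Z_2,\ldots$ is a stationary sequence and $Z^*=\sup_j|Z_1+\cdots+Z_j|/j$, then for all $\lambda>0$,

$$\Pr[Z^*>\lambda]\le\frac{E|Z_1|}{\lambda},\qquad E[(Z^*)^2]\le4E[Z_1^2]. \tag{5}$$

A *partial weighting* of $f$ is a weighting of some $f'$ with $0\le f'\le f$. Its *loss* is $\sum_d(f(d)-f'(d))$.

**THEOREM 5.** *Let $\Delta>0$. Suppose some partial weighting $x$ of $f$ has loss at most $\Delta/24$ and satisfies*
$$s\ge\frac{192\,\big(\mathrm{var}[W_x]+72\,m\,\mathcal E(x)\big)}{\Delta^2}.$$
*Then the output of WALK$(s)$ is within $\Delta$ of $F$ with probability at least $2/3$.*

PROOF. An empty corpus gives output 0, so assume $m>0$. Imagine the walks continued forever. Let $t_0$ be the power of two with $n/(24m)<t_0\le n/(12m)$.

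By Lemma 1, the walks need at most $s/6$ further accesses by time $t_0$ in expectation. So with probability at least $5/6$ the budget lasts through $t_0$. In that case the output is the average of $X_{jt_0}$ for some positive integer $j$. (If all initial lists are empty, any $j$ will do.) It suffices to bound the error for all $j$ simultaneously.

Let $x$ be a weighting of $f'$, and put $F'=\sum_df'(d)$. The motion of the walk does not depend on $f$, and the reward is linear in $f$. The average of $X_{jt_0}$ therefore splits as $U_j+V_j$, corresponding to $f'$ and $f-f'$. Cutting time into blocks of length $t_0$ shows that $U_j$ and $V_j$ are running averages of stationary sequences.

Theorem 4, applied to $f'$, gives $E[U_1]=F'$ and

$$\mathrm{var}[U_1]\le\frac{\mathrm{var}[W_x]+72\,m\,\mathcal E(x)}{s}\le\frac{\Delta^2}{192}.$$

By the second inequality in (5), $\Pr[\sup_j|U_j-F'|>\Delta/2]\le1/12$.

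Next, $V_j\ge0$ and $E[V_1]=F-F'\le\Delta/24$. By the first inequality in (5), $\Pr[\sup_jV_j>\Delta/2]\le1/12$. Outside this event, both $V_j$ and $F-F'$ lie in $[0,\Delta/2]$, so they differ by at most $\Delta/2$.

The three failure probabilities sum to $1/3$. □

Taking the best weighting and using $\mathcal E(x)\le F$ gives the following.

**COROLLARY 6.** *If $F>0$ and $s\ge192(\sigma_f^2+72m/F)/\epsilon^2$, then WALK$(s)$ has relative error at most $\epsilon$ with probability at least $2/3$. In particular, a budget of $O((\sigma^2+L)/\epsilon^2)$ suffices for $N$.*

The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. The algorithm does not use $\sigma$, $L$, or $\epsilon$, although certifying a given accuracy requires a prior bound such as one on $\sigma^2+L$.

Little is lost when equal weights happen to be good. For an exact interface, one sample of the estimator $W$ of [8] costs $1+m/n$ accesses on average. The equal weighting has energy at most $\sum_aw_a^2=E[W^2]/n$. So the budget in Theorem 5 is also at most a constant times the cost of $E[W^2]/\Delta^2$ samples of $W$.

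### 3.3 Variance reduction by truncation

Theorem 5 lets us remove a heavy tail in the analysis alone. We give two consequences for $f\equiv1$.

#### 3.3.1 Arbitrary corpora

For $0<\eta<1$, let $r(\eta)$ be the least number of queries whose deletion from the pool would make more than $\eta N$ documents unreachable. A *subcorpus* is obtained by deleting some documents from all result lists.

**COROLLARY 7.** *For $0<\epsilon<1$, a budget of $O\big((n/r(\epsilon/24)+L)/\epsilon^2\big)$ gives error at most $\epsilon N$ with probability at least $2/3$. The same budget gives the same additive error on every subcorpus.*

PROOF. Let $r=r(\epsilon/24)$, let $x$ minimize $\sum_ax_a^2$, and put $S=\{a:x_a>N/r\}$. The loads sum to $N$, so $|S|<r$.

If $x_{d,a}>0$ for some $a\in S$, then $A_d\subseteq S$. Otherwise, moving a little of this weight to a query outside $S$ would decrease $\sum_ax_a^2$. By the definition of $r$, at most $\epsilon N/24$ documents have $A_d\subseteq S$.

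Erasing the weights on $S$ thus gives a partial weighting with loss at most $\epsilon N/24$, second moment at most $nN^2/r$, and energy at most $N$. Apply Theorem 5 with $\Delta=\epsilon N$. Restriction to a subcorpus increases none of these three quantities, nor $m$. □

#### 3.3.2 Power law distributions

Broder et al. [8] analyze truncation when the equal weights follow a power law. Here it is enough that *some* weighting has a power law tail.

**COROLLARY 8.** *Fix $1<\gamma<2$ and $c>0$. Suppose some weighting satisfies $\Pr[W_x>uN]\le cu^{-\gamma}$ for all $u>0$. Then, for $0<\epsilon<1$, a budget of $O_{c,\gamma}(\epsilon^{-\gamma/(\gamma-1)}+L/\epsilon^2)$ gives relative error at most $\epsilon$ with probability at least $2/3$.*

PROOF. Erase the weights on queries with $nx_a>uN$. Integrating the tail bound shows that the loss is at most $c\gamma u^{1-\gamma}N/(\gamma-1)$, and that the remaining second moment is at most $2cu^{2-\gamma}N^2/(2-\gamma)$. Take $u$ to be a sufficiently large multiple of $\epsilon^{-1/(\gamma-1)}$ and apply Theorem 5. □

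## 4. APPLICATIONS OF THE ESTIMATOR

Broder et al. [8] give two reductions from the size of the whole corpus $D$ to the sizes of sets defined by pools. We insert our estimator into both. In this section the interface is exact, $0<\epsilon<1$, and $p_A=|D_A|/|D|>0$.

### 4.1 Corpus size via random documents

**COROLLARY 9.** *If uniform random documents of $D$ can be fetched, a budget of $O((\sigma^2+L+1/p_A)/\epsilon^2)$ suffices to estimate $|D|$ within relative error $\epsilon$ with probability at least $2/3$.*

PROOF. By Chebyshev's inequality, $O(1/(p_A\epsilon^2))$ random documents estimate $p_A$ within relative error $\epsilon/3$ with probability $5/6$. Corollary 6, with a constant number of repetitions, does the same for $|D_A|$. Output the estimate of $|D_A|$ divided by that of $p_A$. □

### 4.2 Corpus size via uncorrelated query pools

Let $B$ be a second pool with $p_B>0$, and use subscripts to distinguish the parameters of the two pools. Let $\sigma_{AB}$ be $\sigma_f$ for the pool $A$, with $f$ the indicator of $D_B$.

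**COROLLARY 10.** *If $|D_A\cap D_B|=p_Ap_B|D|$, a budget of*
$$O\big((\sigma_A^2+\sigma_B^2+\sigma_{AB}^2+L_B+L_A/p_B)/\epsilon^2\big)$$
*suffices to estimate $|D|$ within relative error $\epsilon$ with probability at least $2/3$.*

PROOF. We have $|D|=|D_A||D_B|/|D_A\cap D_B|$. Use Corollary 6 to estimate each of the three quantities within relative error $\epsilon/7$ with probability $8/9$. For the intersection, $m/F=L_A/p_B$. □

### 4.3 Edges of graphs and hypergraphs

Regard vertices as queries and hyperedges as documents. The walk needs only the degree of a vertex, a random incident hyperedge, the size of that hyperedge, and a random vertex in it. So Corollary 6 also counts hyperedges under these operations.

A graph of arboricity $\alpha$ has an orientation with out-degrees at most $\alpha$. This is a weighting with loads at most $\alpha$, so $1+\sigma^2\le n\alpha/N$. Since $L=2$, our budget is $O(\epsilon^{-2}n\alpha/N)$, the order obtained in [13]. In the second example of Section 1.1, $n\alpha/N=\Theta(n^{1/4})$, while our budget is $O(1/\epsilon^2)$.

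## 5. LOWER BOUNDS

### 5.1 Optimality of the budget

Searching the whole pool determines $N$, so a lower bound matching Corollary 6 requires a large pool.

**THEOREM 11.** *There is an absolute constant $c>0$ with the following property. Let $v\ge1$, let $\ell\ge1$ be an integer, let $0<\epsilon\le1/20$, and let $n$ be sufficiently large in terms of these. Suppose an algorithm makes at most $q$ searches and estimates $N$ within relative error $\epsilon$, with probability at least $2/3$, on every corpus with an exact interface, $\sigma^2\le v$, and $L\le\ell$. Then $q\ge c(v+\ell)/\epsilon^2$, even if fetches are free.*

PROOF. We prove the bounds $\Omega(v/\epsilon^2)$ and $\Omega(\ell/\epsilon^2)$ separately. Each time we construct two random corpora, indexed by $i\in\{0,1\}$, whose sizes have ratio greater than $(1+\epsilon)/(1-\epsilon)$. The two transcripts of the algorithm must then be at total variation distance at least $1/3$. We may assume that no search is repeated. All $o(1)$ terms refer to $n\to\infty$ and are uniform over algorithms.

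*The variance term.* We may assume $q\le v/\epsilon^2$. Let $p_0=1/(v+1)$ and $p_1=(1+3\epsilon)p_0$. In corpus $i$, a uniformly random set of $\lceil p_in\rceil$ queries return one document each, named after the query and containing no other pool term. The remaining queries return nothing. Then $L=1$ and $\sigma^2\le1/p_i-1\le v$, and the sizes are separated as required.

Up to total variation $o(1)$, the answers are independent Bernoulli variables with mean $p_i$. The relative entropy between the two Bernoulli sequences is at most

$$q\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le18q\epsilon^2p_0.$$

Pinsker's inequality gives $q=\Omega(v/\epsilon^2)$. This also proves the theorem when $\ell<4$.

*The length term: construction.* Assume $\ell\ge4$ and $q\le\ell/\epsilon^2$. Put $K=\lceil100\ell^2/\epsilon^2\rceil$. Fix a rational $\delta\in[4\epsilon,5\epsilon]$, and set $\beta_0=1/2$ and $\beta_1=1/2+\delta$. Let $M$ be the largest integer with $M(1+\ell/K)\le n$ for which all the counts below are integers in both corpora. Then $n=M(1+\ell/K)+O(1)$.

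Corpus $i$ has $\beta_iM$ documents of type 1 and $(1-\beta_i)M/2$ documents of type 2. Each document has $\ell$ ordered slots. In a document of type $j$, a uniformly random set of $j$ slots is *private* and the others are *public*. The slots are filled as follows.

- Each of the $M$ private slots holds a query that occurs nowhere else.
- The public slots are partitioned uniformly at random into groups of size $K$. The slots of a group hold one common query.

There are at most $\ell M/K$ groups, and any remaining queries return nothing. Name the queries by a random permutation and the documents by a random injection into $\{1,\ldots,M\}$.

The sizes are $N_i=(1+\beta_i)M/2$, so $N_1/N_0\ge1+8\epsilon/3>(1+\epsilon)/(1-\epsilon)$. Clearly $L\le\ell$. Dividing each document among its private queries gives loads at most 1, so $\sigma^2\le n/N_i-1\le1$.

We help the algorithm by displaying the queries in all slots of every returned document. Fetches then reveal nothing further.

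*An idealized process.* Call a query *fresh* if it has not appeared in the transcript. Consider the following way of answering searches.

- A fresh query returns one new document and occupies a random private slot of it. The odds of type 1 against type 2 are $\beta_i/(1-\beta_i)$.
- A query displayed in a private slot of $d$ returns only $d$. Call this outcome a *hit*.
- A query displayed in a public slot of $d$ returns $d$ and $K-1$ new documents, and occupies a random public slot of each. Their types are independent, with odds $\frac{\beta_i}{1-\beta_i}\cdot\frac{2(\ell-1)}{\ell-2}$.

New documents, and the queries in their other slots, receive uniformly random unused names.

To compare this process with the real corpus, expose the latter only as needed. At most $qK$ documents and $qK\ell$ slots are exposed, and these bounds do not depend on $n$. The real process draws private and public slots without replacement from populations of size $\Theta(M)$. The type proportions in these populations agree with the odds above up to $o(1)$.

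Apart from this $o(1)$ discrepancy, the two processes can be coupled until one of two events occurs. The first is that a fresh query is not private, which has probability at most $q\ell/K+o(1)\le0.01+o(1)$. The second is that a newly drawn document or group coincides with one already drawn, which has probability $o(1)$.

For large $n$, the two idealized transcripts are therefore at total variation distance at least $1/4$. By Pinsker's inequality, their relative entropy is at least $1/8$.

*The information in a search.* In the idealized process, names carry no information about $i$. Neither does the position of the slot through which a document is first reached, which is uniform for both types. Only the outcomes of searches for displayed queries remain.

Given the transcript, the hidden data of different documents are independent. The posterior odds for the type of a document are its prior odds times a likelihood ratio that does not depend on $i$. The prior odds in the two processes differ by the factor

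$$\kappa=\frac{1+2\delta}{1-2\delta}\le1+40\epsilon\le3.$$

Let $\pi_i$ be the conditional probability that the next search is a hit. It follows that $\pi_0$ and $\pi_1$ are within a factor $\kappa$ of each other, and so are $1-\pi_0$ and $1-\pi_1$. If $\pi_1\in\{0,1\}$, the search contributes no relative entropy. Otherwise it contributes at most

$$\frac{(\pi_0-\pi_1)^2}{\pi_1(1-\pi_1)}\le2(\kappa-1)^2\min(\pi_1,1-\pi_1)\le2\kappa(\kappa-1)^2\pi_0.$$

By the chain rule, the total relative entropy is at most $O(\epsilon^2)$ times the expected number of hits in process 0.

*Counting hits.* While fewer than $\ell/2$ slots of a document have known status, a search in another of its slots is a hit with probability at most $4/\ell$. This is because at most two private slots remain, placed uniformly among the unknown slots.

To learn the status of $\ell/2$ slots of a document, the algorithm must spend at least $\ell/2-1\ge\ell/4$ searches on it after reaching it. This happens for at most $4q/\ell$ documents, and each yields at most two hits.

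The expected number of hits is thus at most $12q/\ell$. Hence $1/8\le O(\epsilon^2q/\ell)$, that is, $q=\Omega(\ell/\epsilon^2)$. □

### 5.2 A bound for each corpus

The quantity $n/r$ in Corollary 7 also has a converse, which holds for the subcorpora of any given corpus.

**LEMMA 12.** *Fix a corpus with $N\ge1$, and let $0<\epsilon<1/2$. Suppose an algorithm makes at most $q$ searches and has error at most $\epsilon N$, with probability at least $2/3$, on every subcorpus under every renaming of the queries. Then $q\ge n/(3r(2\epsilon))$.*

PROOF. Choose a set $S$ of $r(2\epsilon)$ queries such that more than $2\epsilon N$ documents have $A_d\subseteq S$. Keep only these documents and rename the queries at random. Run the algorithm with the same coins on this subcorpus and on the empty one.

The runs agree unless a query searched in the empty run lies in the renamed set $S$. This has probability at most $q|S|/n$. No output is correct for both inputs, so $q|S|/n\ge1/3$. □

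For fixed $\epsilon$, the cost of this task thus lies between $\Omega(n/r(2\epsilon))$ and $O(n/r(\epsilon/24)+L)$ for every corpus.

## 6. CONCLUSIONS

A stationary walk through queries and documents attains the variance of the best weighting, up to an additive term inversely proportional to the duration of the walk. This gives a budget of $O((\sigma^2+L)/\epsilon^2)$ for counting the documents reachable from a pool, with no tuning and no random documents. The budget is optimal up to a constant factor over the classes in Theorem 11.

Our results are theoretical. We have not optimized the constants or run experiments, and we assume that the answers of the interface stay fixed during the measurement. Passing from the reachable documents to the whole corpus still requires random documents or uncorrelated pools, as in [8].
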